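\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\opt}{\mathrm{opt}}
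\newcommand{\ul}{\underline{\ell}}
\newcommand{\uH}{\underline{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Below Quadratic Growth, Multicalibration is Optimal:\\
Cryptographic Limits of Outcome Indistinguishability\\ and Omniprediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration yields omnipredictors for convex losses, and calibrated multiaccuracy yields Loss Outcome Indistinguishability (Loss OI) for the losses of generalized linear models. We determine what else any polynomial-time learner can guarantee against linear hypotheses. Our results cover losses and distinguishers whose growth in the score $t$ is $O(|t|^q)$ for some $q<2$. The lower bounds apply to arbitrary improper learners, and assume that Learning Parity with Noise (LPN) in dimension $n$ takes time $2^{n/\mathrm{polylog}\,n}$.

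We show that an efficient calibrated predictor can fool a distinguisher if and only if that distinguisher is a multicalibration test. Loss OI is efficiently achievable if and only if the discrete derivative of the loss is affine. Thus it is intractable for the hinge, absolute and Huber losses, although omniprediction for them is easy. For every loss, convex or not, we give a formula for the smallest error that can be guaranteed in polynomial time, and we show that a single multicalibrated predictor attains it for all losses at once. The condition $q<2$ is sharp: each characterization is false at $q=2$.

The main tool is a theorem about Boolean functions. For every $q<2$, the parity of $N$ bits is the product of two Boolean functions that are $o(1)$-close in $L_q$ to polynomials of degree $o(N)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A supervised learning task is usually specified by a loss $\ell(y,t)$, which is the cost of taking action $t$ when the label is $y$. Given a base class $\mC$ of bounded functions, a standard benchmark is the class $\Lin(\mC,B)$ of their linear combinations with total weight at most $B$. The learner wants a function $f$, of any form, such that
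\[
\E[\ell(\y,f(\x))]\le \opt_\ell+\eps,\qquad\text{where }\ \opt_\ell=\inf_{h\in\Lin(\mC,B)}\E[\ell(\y,h(\x))].
\]
An \emph{omnipredictor} \cite{omni} is one predictor $p$ of label probabilities from which such an $f$ is obtained by post-processing, for every loss in a family.

There are two basic constructions. Gopalan, Kalai, Reingold, Sharan and Wieder \cite{omni} showed that a predictor which is \emph{multicalibrated} \cite{hkrr} for $\mC$ is an omnipredictor for convex Lipschitz losses. Gopalan, Hu, Kim, Reingold and Wieder \cite{lossoi} gave a second construction, based on outcome indistinguishability (OI) \cite{oi}. Their notion of \emph{Loss OI} asks that tests built from the loss cannot tell true labels from labels simulated by $p$. It implies omniprediction. It follows from calibration together with multiaccuracy for the functions $\partial\ell\circ h$, where $\partial\ell(t)=\ell(1,t)-\ell(0,t)$ is the \emph{discrete derivative} of the loss.

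The second construction makes no use of convexity. For generalized linear models (GLMs) the function $\partial\ell$ is affine, and a learner for $\mC$ is all that it needs. For other losses it needs a learner for a nonlinear transformation of the class, and \cite{lossoi} caution that this may be a far stronger requirement. This leaves two incomparable families of tractable losses, and a basic question.
\begin{center}
\emph{Which indistinguishability and loss minimization guarantees can be achieved efficiently?}
\end{center}

\subsection{Our Contributions}

We answer this question for losses and distinguishers of \emph{subquadratic growth}, meaning growth $O(|t|^q)$ for some $q<2$. This includes all Lipschitz ones. We take $\mC$ to be the $d$ coordinates of the input, so that learning $\mC$ itself is trivial, and call an algorithm efficient if it runs in time $\poly(d,B,1/\eps)$. Our lower bounds place no other restriction on the algorithm or its output. They rest on the hardness of LPN: a violation of any of them would solve LPN in time $2^{O(n/2^{\sqrt{\log n}})}$, for every constant noise rate. For comparison, the algorithm of Blum, Kalai and Wasserman \cite{bkw} takes time $2^{O(n/\log n)}$.

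\paragraph{A dichotomy for outcome indistinguishability.}
Consider a continuous distinguisher $a(y,v,t)$ that sees a binary label $y$, the prediction $v=p(x)$ and a score $t=h(x)$. If $a(1,v,t)-a(0,v,t)$ is affine in $t$ for each $v$, then every multicalibrated predictor fools it. We call such an $a$ a \emph{multicalibration test}.

\begin{result}[Informal; see Theorems \ref{thm:oi} and \ref{thm:lossoi}]
Assume that LPN is hard, and consider continuous distinguishers and losses of subquadratic growth.
\begin{enumerate}
\item A calibrated predictor that fools $a$ can be learned efficiently iff $a$ is a multicalibration test.
\item Loss OI for $\ell$ can be achieved efficiently iff $\partial\ell$ is affine.
\end{enumerate}
\end{result}

So the property of GLM losses identified in \cite{lossoi} is necessary as well as sufficient. The hinge, absolute and Huber losses lack it, as do the losses $|y-t|^q$ with $1<q<2$. For all of these, omniprediction takes polynomial time and Loss OI does not.

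\paragraph{The exact limit of loss minimization.}
Now allow any finite label set and scores in $\R^m$. For a distribution $v$ on labels, let $H_\ell(v)=\inf_t\E_{\y\sim v}[\ell(\y,t)]$ be the Bayes risk. Let $\uH_\ell(v)$ be the same quantity after each $\ell(y,\cdot)$ is replaced by its convex envelope. Define
\begin{equation}
\label{eq:phi}
\Phi_\ell(b)=\max\big\{\E[H_\ell(\bv)]\ :\ \E[\uH_\ell(\bv)]\le b\big\},
\end{equation}
where $\bv$ ranges over finitely supported random label distributions.

\begin{result}[Informal; see Theorems \ref{thm:upper} and \ref{thm:lower}]
One multicalibrated predictor achieves loss $\Phi_\ell(\opt_\ell+\eps)+\eps$ for all subquadratic losses $\ell$ simultaneously. If LPN is hard, no polynomial-time algorithm improves on the curve $\Phi_\ell$ by a constant, for any such loss, at any point of the curve.
\end{result}

This has several consequences.
\begin{itemize}
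\item \textbf{Tractable losses:} A loss can be minimized efficiently iff $H_\ell=\uH_\ell$. These losses form the largest family that admits efficient omniprediction.
\item \textbf{Necessity of convexity:} Suppose every action is optimal for some label distribution of full support, as when a proper loss is composed with a link. Then the loss is tractable iff it is convex.
\item \textbf{Approximation ratios:} The best achievable ratio is $\sup_v H_\ell(v)/\uH_\ell(v)$. For fitting a leaky ReLU of slope $\lambda$ under absolute error, it is exactly $1/\lambda$.
\end{itemize}

\paragraph{Perspective.}
One might expect an omnipredictor to pay for its generality on losses it was not designed for. Below quadratic growth it pays nothing in the worst case: an efficient algorithm tailored to one loss has no better guarantee. At quadratic growth this stops being true, since products of features become useful (Proposition \ref{prop:sharp}). We do not classify losses of quadratic or faster growth.

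\paragraph{Structure of this manuscript:}
Section \ref{sec:overview} outlines the proofs and discusses related work, and Section \ref{sec:prelims} fixes definitions. Section \ref{sec:split} proves the theorem on parity. Section \ref{sec:hide} uses it to build hard distributions. Section \ref{sec:loss} treats loss minimization and omniprediction, and Section \ref{sec:oi} treats outcome indistinguishability. Three routine lemmas are proved in Appendix \ref{app:proofs}.

\section{Technical Overview}
\label{sec:overview}

\subsection{What multicalibration sees.}

If $p$ is multicalibrated, then on each level set of $p$, every linear score has about the same \emph{mean} under each label. All our upper bounds use only this fact and calibration. The lower bounds come from a converse, which says that any other dependence between score and label can be hidden.

\begin{result}[Informal; see Theorem \ref{thm:hide}]
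Fix a joint distribution of a context $\bw$, a label $\y$ and a score $\bt$ with $\E[\bt\mid\bw,\y]=\E[\bt\mid\bw]$. If LPN is hard, there are features $\x$ that are computationally independent of $\y$ given $\bw$, although a linear function of $\x$ is close to $\bt$ in $L_q$.
\end{result}

The basic case has no context, with $\bt=0$ when $\y=0$ and $\bt$ a random sign when $\y=1$. A learner can run regression on products of features, so the hidden score must have the same second moment under both labels. It must therefore take huge values with small probability. For a bounded loss these values are harmless. For a loss that grows in every direction, we must ensure that they contribute almost nothing to the $q$-th moment. This is the main difficulty.

\subsection{Splitting parity.}

Let the label be a hidden parity $\chi(z)=\prod_i z_i$, and suppose $\chi=\varphi\psi$ for Boolean functions $\varphi,\psi$. Then $(\varphi+\psi)/2$ is $0$ when $\chi=-1$ and is $\pm1$ when $\chi=1$. If $\varphi$ and $\psi$ are close to polynomials of low degree, then this score is close to a linear function of a feature vector that is much shorter than the time needed to find the parity.

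\begin{result}[Informal; see Theorem \ref{thm:split}]
For every $1\le q<2$ and infinitely many $N$, the parity of $N$ bits is the product of two Boolean functions, each within $1/N$ in $L_q$ of a polynomial of degree at most $N/2^{\sqrt{\log N}}$.
\end{result}

Dividing the bits into two halves gives degree $N/2$. In $L_2$ this is optimal, since the product of the two approximators would correlate with parity. Our proof has two steps. First, for $q<2$ a pair of symmetric bent functions achieves degree $(1/2-\gamma)N$ for a small constant $\gamma>0$, with exponentially small error. Second, arranging copies of a factorization in a square grid turns relative degree $\rho$ into $3\rho^2-2\rho^3$. This map has a repelling fixed point at $1/2$, so the small initial gain drives the relative degree to zero.

\subsection{Related Work and Discussion}

The closest works are \cite{omni} and \cite{lossoi}, and our upper bounds are their arguments. Theorem \ref{thm:upper} applies the Jensen argument of \cite{omni} to the convex envelope, and the positive half of Theorem \ref{thm:lossoi} is the decomposition of \cite{lossoi}. Both papers give small examples showing that multicalibration does not imply a stronger guarantee: omniprediction for a non-convex loss in \cite{omni}, and Loss OI for $\ell_4$ in \cite{lossoi}. These examples leave open that another efficient algorithm succeeds. Okoroafor, Kleinberg and Kim \cite{okk} obtain near-optimal rates for broad families of non-convex losses, using oracles for derived classes. Casacuberta et al.\ \cite{separations} show that Loss OI is equivalent to a form of calibrated multiaccuracy, while omniprediction does not imply even accuracy in expectation. Their results concern logical implication, whereas ours concern running time.

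Hardness of improper learning with a large gap is known for halfspaces \cite{daniely,tiegel} and for neurons such as the ReLU \cite{dkmr}. From this line of work we take the idea of using monomials as features and running the learner as a distinguisher. Those proofs use a direction in which the loss stays bounded. Lower bounds under Gaussian marginals \cite{dkpz,dkr} give gaps that shrink as the allowed running time grows. Noisy parities have long been a source of hardness for agnostic learning \cite{kkms}. Omnipredictors were used to get approximation guarantees for non-convex problems in \cite{ggks}, and the hinge loss was shown to be essentially optimal among convex surrogates for classification in \cite{blss}.

The gap between $L_1$ and $L_2$ approximation of Boolean functions is studied in \cite{dftww}. Our first step is reminiscent of the use of polynomials of degree just below $N/2$ in the non-rigidity theorem of Alman and Williams \cite{aw}, where the size of the errors need not be controlled. Our second step is in the spirit of Valiant's amplification method \cite{valiant}.

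Our lower bounds are superpolynomial but far from exponential, and they need $B$ to grow. The most interesting case left open is the squared loss composed with an unbounded nonlinear link, such as the leaky ReLU.

\section{Preliminaries}
\label{sec:prelims}

We fix a finite label set $\Y$, a score dimension $m$ and an exponent $q\in[1,2)$, and treat them as constants. We write $\Delta$ for the simplex of distributions on $\Y$, $e_y$ for its vertices, and $\norm{\cdot}$ for the Euclidean norm on $\R^m$. For functions on $\pmo^n$, the norm $\norm{\cdot}_q$ is taken under the uniform distribution. Logarithms are in base $2$.

\paragraph{Hypotheses and algorithms:}
Examples $(\x,\y)$ come from an arbitrary distribution $\mD$ on $\X\times\Y$, where $\X=[-1,1]^d$. Let $\mC=\{1,x_1,\dots,x_d\}$. For $B\ge1$, the class $\Lin(\mC,B)$ consists of the functions $\sum_{c\in\mC}w_c\,c(x)$ with $w_c\in\R^m$ and $\sum_c\norm{w_c}\le B$. An algorithm is \emph{efficient} if, given $\eps\in(0,1)$ and examples from any $\mD$, it runs in time $\poly(d,B,1/\eps)$ and succeeds with probability $1-\eps$. Running times include the time to evaluate the output.

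\paragraph{Loss functions:}
Let $\mL_q$ be the set of $\ell:\Y\times\R^m\to\R$ that are upper semicontinuous in $t$ and satisfy
\[
0\le\ell(y,t)\le1+\norm{t}^q .
\]
Up to scaling, this contains every nonnegative Lipschitz loss, and also the $0$-$1$ loss with ties counted as errors. For $v\in\Delta$ we write $\ell(v,t)=\sum_yv_y\ell(y,t)$. The \emph{convex envelope} of $\ell$ is
\[
\ul(y,t)=\inf\big\{\E[\ell(y,\bt)]\ :\ \bt\text{ is finitely supported and }\E[\bt]=t\big\}.
\]
It is convex in $t$, and $0\le\ul\le\ell$. Put $H_\ell(v)=\inf_t\ell(v,t)$ and $\uH_\ell(v)=\inf_t\ul(v,t)$, so that $0\le\uH_\ell\le H_\ell\le1$. Equation \eqref{eq:phi} defines $\Phi_\ell(b)$ for $b\ge\min_v\uH_\ell(v)=\inf_{y,t}\ell(y,t)$. This range contains every possible value of $\opt_\ell$.

\begin{lemma}
\label{lem:cont}
The functions $H_\ell$ and $\uH_\ell$ are continuous. The maximum in \eqref{eq:phi} is attained, and $\Phi_\ell$ is nondecreasing and continuous.
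\end{lemma}

The next lemma is how the growth condition enters our lower bounds.

\begin{lemma}
\label{lem:stable}
Let $F:\R^m\to\R$ be upper semicontinuous with $F(t)\le O(1+\norm{t}^q)$, and let $S\subset\R^m$ be finite. For every $\eps>0$ there is an $A$ such that
\[
F(t')\le F(t)+\eps+A\norm{t'-t}^q\qquad\text{for all }t\in S,\ t'\in\R^m .
\]
If $F$ has a further argument in $[0,1]$, with the hypotheses holding jointly, then for each fixed $v$ we likewise have $F(v',t')\le F(v,t)+\eps+A(|v'-v|+\norm{t'-t}^q)$.
\end{lemma}

\paragraph{Decision functions:}
An optimal action need not exist, so as in \cite[Appendix A]{lossoi} we use nearly optimal ones. Given $\eps$ and $B$, set $\theta=\eps/(16B^2)$. For $v\in\Delta$ let $v^\theta=(1-\theta)v+\theta u$, where $u$ is uniform on $\Y$. Let $k_\ell(v)$ be any action with $\ell(v^\theta,k_\ell(v))\le H_\ell(v^\theta)+\theta$. The right side is at most $2$, so
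\begin{equation}
\label{eq:kbound}
0\le\ell(y,k_\ell(v))\le2|\Y|/\theta\qquad\text{for all }y\in\Y.
\end{equation}
The function $k_\ell$ does not depend on the data. In statements about the time needed to minimize a particular loss, we assume that $\ell$ and $k_\ell$ can be evaluated in polynomial time.

\paragraph{Multicalibration:}
A predictor $p:\X\to\Delta$ with finite range is \emph{$\alpha$-multicalibrated} if
\[
\E\Big[\big\lVert\E[\,c(\x)(e_\y-p(\x))\mid p(\x)\,]\big\rVert_1\Big]\le\alpha\qquad\text{for all }c\in\mC.
\]
For binary labels we identify $p(x)$ with the probability it gives to the label $1$. We then call $p$ \emph{$\alpha$-calibrated} if $\E\big[|\E[\y-p(\x)\mid p(\x)]|\big]\le\alpha$.

\begin{lemma}[\cite{hkrr,omni}]
\label{lem:mc}
An $\alpha$-multicalibrated predictor can be learned with probability $1-\alpha$ in time $\poly(d,1/\alpha)$.
\end{lemma}

\paragraph{Learning Parity with Noise:}
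The \emph{LPN oracle} with secret $s\in\F_2^n$ and noise rate $\eta$ returns a uniform $r\in\F_2^n$ and the sign $(-1)^{\langle r,s\rangle}$, flipped with probability $\eta$. The \emph{uniform oracle} returns a uniform $r$ and an independent uniform sign. Let $\tau(n)=n/2^{\sqrt{\log n}}$.

\begin{assumption}
\label{ass:lpn}
For some constant $\eta\in(0,1/2)$, no randomized algorithm with running time $2^{O(\tau(n))}$ distinguishes the LPN oracle with a uniform secret from the uniform oracle, with constant advantage for all large $n$.
\end{assumption}

This holds if LPN needs time $2^{n/\mathrm{polylog}\,n}$. Distinguishing the oracles is polynomially equivalent to recovering the secret \cite{bfkl}.

\section{Splitting Parity}
\label{sec:split}

\begin{definition}
An \emph{$(n,\rho,\delta)$-splitting} is a pair $\varphi,\psi:\pmo^n\to\pmo$ such that
\begin{enumerate}
\item $\varphi(z)\psi(z)=\prod_{j}z_j$ for all $z$;
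\item $(\varphi(z),\psi(z))$ is uniform on $\pmo^2$ when $z$ is uniform;
\item there are real polynomials $\tilde\varphi,\tilde\psi$ of degree at most $\rho n$ with $\norm{\varphi-\tilde\varphi}_q\le\delta$ and $\norm{\psi-\tilde\psi}_q\le\delta$.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:split}
For every $q\in[1,2)$ and all large $n$, there is an $(N,2^{-\sqrt{\log n}},1/n)$-splitting for some $N$ with $n^{1/6}\le N\le\sqrt n$.
\end{theorem}

\subsection{Getting below one half}

\begin{lemma}
\label{lem:base}
There is a $\gamma=\gamma(q)>0$ such that an $(n,1/2-\gamma,2^{-\gamma n})$-splitting exists for all large $n\equiv2\pmod 8$.
\end{lemma}

\begin{proof}
First let $n$ be a multiple of $8$. For $u\in\mathbb C$ define
\[
G_u(z)=\prod_{j=1}^n(u+z_j)=P(u^2)+u\,Q(u^2).
\]
Here $P(U)$ and $Q(U)$ are polynomials in $U$ whose coefficients are real functions of $z$. In each of them, the coefficient of $U^l$ has degree at most $n-2l$ in $z$.

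Let $|z|$ be the number of entries equal to $-1$. Since $i+1=\sqrt2e^{i\pi/4}$ and $i-1=i(i+1)$, we have $P(-1)+iQ(-1)=G_i(z)=2^{n/2}\,i^{|z|}$. Hence
\[
\varphi=2^{-n/2}\big(P(-1)+Q(-1)\big),\qquad\psi=2^{-n/2}\big(P(-1)-Q(-1)\big)
\]
take values in $\pmo$, and $\varphi\psi=(-1)^{|z|}$.

Put $\beta=q/2\in[1/2,1)$ and $\kappa=\beta(1-\beta)/3\in(0,1/12]$. We claim that
\begin{equation}
\label{eq:twopoint}
|u^2-\kappa|=1\quad\Longrightarrow\quad\norm{u+z_1}_q^2\le2-\kappa .
\end{equation}
Let $w=|u|^2$, $\xi=\operatorname{Re}u$ and $A=1+w$. Since $\operatorname{Re}(u^2)=2\xi^2-w$, the hypothesis reads $(w+\kappa)^2=1+4\kappa\xi^2$. Therefore $A\le2-\kappa+2\kappa\xi^2$. Also $w\le1+\kappa$, so $A\le3$. We have $|u\pm1|^2=A(1\pm\nu)$, where $\nu=2\xi/A\in[-1,1]$. The binomial coefficients $\binom{\beta}{2j}$ are negative for $j\ge1$, so
\[
\frac{(1+\nu)^\beta+(1-\nu)^\beta}{2}\le1-\frac{\beta(1-\beta)}{2}\,\nu^2 .
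\]
Raising a number in $[0,1]$ to the power $1/\beta$ does not increase it. Thus
\[
\norm{u+z_1}_q^2\le A-\frac{2\beta(1-\beta)\xi^2}{A}\le A-2\kappa\xi^2\le2-\kappa,
\]
which proves \eqref{eq:twopoint}.

By independence, $\norm{G_{\pm u}}_q\le(2-\kappa)^{n/2}$ whenever $|u^2-\kappa|=1$, and such $u$ satisfy $|u|\ge1/2$. Let $F$ be either $P$ or $Q$. Since $P(u^2)=(G_u+G_{-u})/2$ and $Q(u^2)=(G_u-G_{-u})/2u$, we get $\norm{F(U)}_q\le2(2-\kappa)^{n/2}$ on the circle $|U-\kappa|=1$. Expand $F$ around $\kappa$ as
\[
F(U)=\sum_jF_j\cdot(U-\kappa)^j .
\]
Cauchy's formula and the triangle inequality give $\norm{F_j}_q\le2(2-\kappa)^{n/2}$. Each $F_j$ is a real combination of the coefficients of $U^l$ for $l\ge j$, so it has degree at most $n-2j$ in $z$.

Let $J=\lceil(1/4+\kappa/16)n\rceil$, and approximate $F(-1)$ by $\tilde F=\sum_{j\ge J}F_j\cdot(-1-\kappa)^j$. This has degree at most $(1/2-\kappa/8)n$. Using $(1-\kappa/2)^2(1+\kappa)\le1-\kappa^2/2$,
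\begin{align*}
2^{-n/2}\norm{F(-1)-\tilde F}_q
&\le2J\,(1-\kappa/2)^{n/2}(1+\kappa)^{J-1}\\
&\le2n\,(1-\kappa^2/2)^{n/4}(1+\kappa)^{\kappa n/16}\ \le\ 2n\,e^{-\kappa^2n/16}.
\end{align*}
So $\varphi$ and $\psi$ have approximators of this degree with exponentially small error.

Finally, add two variables and pass to the pair $z_{n+1}\varphi$, $z_{n+2}\psi$. This pair is uniform on $\pmo^2$ and its product is the parity of $n+2$ bits. The degrees grow by one and the errors are unchanged. The lemma follows for small enough $\gamma$.
\end{proof}

\subsection{Amplification}

\begin{lemma}
\label{lem:amp}
Let $n\ge3$ and $\rho\le1/2$. If there is an $(n,\rho,\delta)$-splitting, then there is an
\[
\big(n^3,\ 3\rho^2-2\rho^3,\ (1+\delta)^{n^3}-1\big)\text{-splitting.}
\]
\end{lemma}

\begin{proof}
Arrange $n^3$ variables in an $n\times n$ grid of cells $z^{ij}\in\pmo^n$. Write $\varphi_{ij}=\varphi(z^{ij})$ and $\psi_{ij}=\psi(z^{ij})$. These are $2n^2$ independent uniform signs. Multiply the first kind along rows and the second kind along columns:
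\[
a_i=\prod_j\varphi_{ij},\qquad b_j=\prod_i\psi_{ij}.
\]
Then $a$ and $b$ are independent and uniform in $\pmo^n$. Define
\[
\varphi'=\varphi(a)\varphi(b),\qquad\psi'=\psi(a)\psi(b).
\]
This pair is uniform on $\pmo^2$. Its product is $\prod_ia_i\prod_jb_j=\prod_{i,j}\varphi_{ij}\psi_{ij}$, which is the parity of all the variables. We approximate $\varphi'$; the argument for $\psi'$ is the same.

Regard $F=\tilde\varphi(a)\tilde\varphi(b)$ as a function of the $n^2$ pairs $(\varphi_{ij},\psi_{ij})\in\pmo^2$. Since $a$ and $b$ are independent,
\[
\norm{F}_q\le(1+\delta)^2,\qquad\norm{F-\varphi(a)\varphi(b)}_q\le(1+\delta)^2-1 .
\]
Define two linear maps from functions of $(\sigma_1,\sigma_2)\in\pmo^2$ to functions on $\pmo^n$:
\[
I:(1,\sigma_1,\sigma_2,\sigma_1\sigma_2)\mapsto(1,\varphi,\psi,\varphi\psi),\qquad
R:(1,\sigma_1,\sigma_2,\sigma_1\sigma_2)\mapsto(1,\tilde\varphi,\tilde\psi,\varphi\psi).
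\]
Our approximator is $R^{\otimes n^2}F$.

\emph{Error.} The map $I$ is an isometry for the $L_q$ norms. Every Fourier coefficient of a function is bounded by its $L_q$ norm, so $R-I$ has operator norm at most $2\delta$. By Fubini's theorem, the $L_q\to L_q$ norm of a tensor product of operators is at most the product of their norms. Replacing $I$ by $R$ one cell at a time gives $\norm{R^{\otimes n^2}-I^{\otimes n^2}}\le(1+2\delta)^{n^2}-1$. Hence
\[
\norm{R^{\otimes n^2}F-\varphi'}_q\le(1+\delta)^2(1+2\delta)^{n^2}-1\le(1+\delta)^{2n^2+2}-1\le(1+\delta)^{n^3}-1 .
\]

\emph{Degree.} The function $F$ is a combination of monomials $\prod_{i\in S}a_i\prod_{j\in T}b_j$ with $|S|=\mu n$, $|T|=\nu n$ and $\mu,\nu\le\rho$. Consider the image of one monomial. A cell with $i\in S$ and $j\in T$ contributes $\varphi\psi$, of degree $n$. A cell that meets exactly one of these conditions contributes $\tilde\varphi$ or $\tilde\psi$, of degree at most $\rho n$. The other cells contribute $1$. So the degree divided by $n^3$ is at most
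\[
\mu\nu+\rho(\mu+\nu-2\mu\nu)=\rho(\mu+\nu)+(1-2\rho)\mu\nu\le3\rho^2-2\rho^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
By Lemma \ref{lem:base}, there is an $(n_0,1/2-\gamma,n^{-3})$-splitting with $n_0=O(\log n)$. Applying Lemma \ref{lem:amp} repeatedly gives $(n_k,\rho_k,\delta_k)$-splittings with $n_k=n_0^{3^k}$. Take the largest $k$ with $n_k\le\sqrt n$, and set $N=n_k\ge n^{1/6}$.

Since $n_1n_2\cdots n_k\le n_k^2\le n$, we have $\delta_k\le(1+n^{-3})^n-1\le1/n$.

We have $3\rho^2-2\rho^3<\rho$ on $(0,1/2)$. So $\rho_{k_0}\le1/6$ for some $k_0$ that depends only on $q$. Since $3\rho_{j+1}\le(3\rho_j)^2$, it follows that $\rho_k\le2^{-2^{k-k_0}}$. By the choice of $k$ we have $3^k=\Omega(\log n/\log\log n)$. As $\log_32>1/2$, this gives $2^{k-k_0}\ge\sqrt{\log n}$ for large $n$.
\end{proof}

\section{Hiding a Linear Score}
\label{sec:hide}

\begin{theorem}
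\label{thm:hide}
Fix $\eta\in(0,1/2)$ and $\delta>0$. Fix a finitely supported random triple $(\bw,\y,\bt)$ with $\y\in\Y$ and $\bt\in\R^m$, where $(\bw,\y)$ has rational probabilities and
\[
\E[\bt\mid\bw,\y]=\E[\bt\mid\bw].
\]
For all large $n$ there are $d=2^{O(\tau(n))}$, $B=2^{O(\sqrt n)}$ and a sampler with the following properties. Given either oracle, it runs in expected time $2^{O(\tau(n))}$. It outputs $(\bw,\y,\x)$, where $(\bw,\y)$ has the prescribed law and $\x\in[-1,1]^d$. Moreover:
\begin{enumerate}
\item With the uniform oracle, $\x$ and $\y$ are independent given $\bw$.
\item With the LPN oracle, for a $1-o(1)$ fraction of secrets, there is an $h\in\Lin(\mC,B)$ and a coupling of $\x$ and $\bt$ given $(\bw,\y)$ such that $\E[\norm{h(\x)-\bt}^q]\le\delta$.
\end{enumerate}
\end{theorem}

We call the secrets in the second item \emph{good}.

\begin{proof}
We call a pair $j=(\omega,y)$ in the support a \emph{state}, and write $t_\omega=\E[\bt\mid\bw=\omega]$. We approximate $\bt$ in three steps, each with $L_q$ error at most $\delta'=\delta^{1/q}/3$. All constants below may depend on the triple, $\eta$ and $\delta$, but not on $n$.

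\emph{Step 1: writing the score as a martingale.}
In state $j=(\omega,y)$, the variable $\bt-t_\omega$ has mean zero. Round its probabilities to multiples of $2^{-D}$ and subtract the resulting mean. For a large constant $D$, this gives functions $F_j:\pmo^D\to\R^m$ of mean zero such that $F_j(\sigma)$, for uniform $\sigma$, can be coupled with $\bt-t_\omega$ to within $\delta'$ in $L_q$. Grouping the Fourier expansion of $F_j$ by the largest index gives
\begin{equation}
\label{eq:mart}
F_j(\sigma)=\sum_{i=1}^D\sigma_i\,g_{j,i}(\sigma_1,\dots,\sigma_{i-1}).
\end{equation}

\emph{The sampler.}
Fix a repetition code that assigns a word in $\pmo^K$ to each state, and a decoder that maps every word to a state. The sampler draws the state $j$. For each $i\in[D]$ and $l\in[K]$, it calls the oracle until the returned sign equals the $l$-th symbol of the codeword of $j$. It keeps the accompanying vector $r_{il}\in\F_2^n$.

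Take the splitting $\varphi,\psi$ on $N$ bits from Theorem \ref{thm:split}, and put $\rho=2^{-\sqrt{\log n}}$. Partition $[n]$ into $N$ blocks of size $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. Let $W\subseteq\F_2^n$ be the set of vectors supported on at most $\rho N$ blocks. Then $|W|\le2^N2^{2\rho n}=2^{O(\tau(n))}$. The vector $\x$ consists of the indicators of the values of $\bw$, together with all products
\[
\prod_{i,l}(-1)^{\langle r_{il},w_{il}\rangle},\qquad w_{il}\in W .
\]
Thus $d=|W|^{DK}+O(1)=2^{O(\tau(n))}$. The sampler needs only $N$, and never evaluates $\varphi$ or $\psi$. With the uniform oracle, the $r_{il}$ are uniform and independent of the state. This proves the first item.

\emph{Step 2: an ideal score.}
Suppose the secret $s$ is nonzero on every block. This fails with probability at most $N2^{-\lfloor n/N\rfloor}=o(1)$. For $r\in\F_2^n$, let $z(r)\in\pmo^N$ list the signs of the blockwise inner products of $r$ with $s$. If $r$ is uniform then so is $z(r)$. Put
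\[
\varphi_{il}=\varphi(z(r_{il})),\qquad\psi_{il}=\psi(z(r_{il})),\qquad\chi_{il}=\varphi_{il}\psi_{il}=(-1)^{\langle r_{il},s\rangle}.
\]
Condition on the state $j$. The $r_{il}$ are independent. Each $\chi_{il}$ equals the $l$-th symbol of the codeword with probability $1-\eta$, and $r_{il}$ is uniform subject to the value of $\chi_{il}$. Two facts follow. First, the joint law of the $r_{il}$ has density at most $2^{DK}$ with respect to the uniform law. Second, by property 2 of a splitting, the $\varphi_{il}$ are independent uniform signs.

Let $\sigma_i=\prod_l\varphi_{il}$, so that $\sigma$ is uniform in $\pmo^D$. Let $j_i$ be the state decoded from the word $(\chi_{i1},\dots,\chi_{iK})$. Define
\[
\bt^\circ=t_{\bw}+\sum_{i=1}^D\sigma_i\,g_{j_i,i}(\sigma_1,\dots,\sigma_{i-1}).
\]
If every $j_i$ equals $j$, then $\bt^\circ=t_{\bw}+F_j(\sigma)$ by \eqref{eq:mart}. Both sides are bounded independently of $K$, and the probability of a decoding error tends to zero as $K$ grows. So for a large constant $K$, they are within $\delta'$ in $L_q$.

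\emph{Step 3: making the score linear.}
Expand $g_{j_i,i}(\sigma_1,\dots,\sigma_{i-1})$ as a multilinear polynomial in $\chi_{i1},\dots,\chi_{iK}$ and $\sigma_1,\dots,\sigma_{i-1}$. For $S\subseteq[K]$ we have
\[
\sigma_i\prod_{l\in S}\chi_{il}=\prod_{l\in S}\psi_{il}\prod_{l\notin S}\varphi_{il},
\]
while $\sigma_1,\dots,\sigma_{i-1}$ involve only the $\varphi_{i'l}$ with $i'<i$. Hence $\bt^\circ-t_{\bw}$ is a fixed linear combination of monomials, each containing \emph{at most one} of $\varphi_{il}$ and $\psi_{il}$ for every pair $(i,l)$.

Define $h$ by replacing $\varphi,\psi$ with $\tilde\varphi,\tilde\psi$ in this expression for $\bt^\circ$. If the $r_{il}$ are uniform, the factors of a monomial are independent, so it changes by at most $(1+1/n)^{DK}-1$ in $L_q$. By the density bound, the $L_q$ distance between $h$ and $\bt^\circ$ is $O(1/n)$ in every state. This is at most $\delta'$ for large $n$.

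It remains to check that $h\in\Lin(\mC,B)$. A monomial of degree at most $\rho N$ in $z(r)$ equals $(-1)^{\langle r,w\rangle}$, where $w\in W$ is the restriction of $s$ to the corresponding blocks. So $h$ is linear in $\x$. The polynomials $\tilde\varphi,\tilde\psi$ have at most $2^N$ Fourier coefficients, each at most $2$ in absolute value. The total weight of $h$ is therefore $O(2^{(N+1)DK})=2^{O(\sqrt n)}$.
\end{proof}

For constant $\eps$, any learner with running time $\poly(d,B)$ can be run on these examples in expected time $2^{O(\tau(n))}$. We stop the learner and its output at their time bounds, using a default value if needed. A distinguisher with constant advantage keeps a constant advantage when stopped at a large multiple of its expected time. So for each lower bound below, it suffices to use the learner to tell the two oracles apart.

\section{Loss Minimization and Omniprediction}
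\label{sec:loss}

\subsection{The guarantee of a multicalibrated predictor}

\begin{theorem}
\label{thm:upper}
Let $\theta=\eps/(16B^2)$ and $\alpha=\theta\eps/(4|\Y|)$. If $p$ is $\alpha$-multicalibrated, then for every $\ell\in\mL_q$,
\[
\E[\ell(\y,k_\ell(p(\x)))]\le\Phi_\ell(\opt_\ell+\eps)+\eps .
\]
\end{theorem}

\begin{proof}
Write $p$ for $p(\x)$. Fix $h\in\Lin(\mC,B)$. On a level set of $p$, let $v$ be the law of $\y$, let $\mu$ be the mean of $h(\x)$, and let $\mu_y$ be its mean given $\y=y$. Then
\[
v_y(\mu_y-\mu)=\E\big[h(\x)(\mathbf 1[\y=y]-p_y)\mid p\big]+(p_y-v_y)\mu .
\]
Multicalibration gives $\E[\norm{v-p}_1]\le\alpha$. With the triangle inequality over the terms of $h$, it also gives $\E[\sum_yv_y\norm{\mu_y-\mu}]\le2B\alpha$.

Each $\ul(y,\cdot)$ is convex and takes values in $[0,5B^2]$ on the ball of radius $2B$. So it is $5B$-Lipschitz on the ball of radius $B$, where it is also at most $2B^2$. By Jensen's inequality,
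\begin{align*}
\E[\ell(\y,h(\x))\mid p]&\ge\sum_yv_y\,\ul(y,\mu_y)\ \ge\ \ul(v,\mu)-5B\sum_yv_y\norm{\mu_y-\mu}\\
&\ge\uH_\ell(p^\theta)-2B^2\big(\norm{v-p}_1+2\theta\big)-5B\sum_yv_y\norm{\mu_y-\mu}.
\end{align*}
Taking expectations and then the infimum over $h$,
\[
\E[\uH_\ell(p^\theta)]\le\opt_\ell+12B^2\alpha+4B^2\theta\le\opt_\ell+\eps .
\]
By \eqref{eq:phi}, this implies $\E[H_\ell(p^\theta)]\le\Phi_\ell(\opt_\ell+\eps)$.

Since $\ell\ge0$, we have $\ell(p,k_\ell(p))\le\ell(p^\theta,k_\ell(p))/(1-\theta)\le H_\ell(p^\theta)+5\theta$. By \eqref{eq:kbound},
\[
\E[\ell(\y,k_\ell(p))]\le\E[\ell(p,k_\ell(p))]+\frac{2|\Y|\alpha}{\theta}\le\E[H_\ell(p^\theta)]+5\theta+\frac\eps2\le\E[H_\ell(p^\theta)]+\eps .\qedhere
\]
\end{proof}

This proof applies to any bounded class $\mC$ that contains the constant $1$.

\subsection{A matching lower bound}

\begin{theorem}
\label{thm:lower}
Suppose Assumption \ref{ass:lpn} holds. Fix $\ell\in\mL_q$, a point $b$ in the domain of $\Phi_\ell$, and $\eps>0$. No algorithm with running time $\poly(d,B)$ can, for every distribution with $\opt_\ell\le b+\eps$, output with probability $2/3$ a function $f:\X\to\R^m$ such that
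\[
\E[\ell(\y,f(\x))]\le\Phi_\ell(b)-\eps .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:cont}, there are a finitely supported context $\bw$ and label distributions $v_\omega$, all with rational probabilities, such that
\[
\E[\uH_\ell(v_{\bw})]\le b+\eps/4,\qquad\E[H_\ell(v_{\bw})]\ge\Phi_\ell(b)-\eps/4 .
\]
Draw $\y\sim v_{\bw}$. Choose $t_\omega$ with $\ul(v_\omega,t_\omega)\le\uH_\ell(v_\omega)+\eps/4$. Given $(\omega,y)$, let $\bt$ be finitely supported, with mean $t_\omega$ and expected loss at most $\ul(y,t_\omega)+\eps/4$. Then $\E[\ell(\y,\bt)]\le b+3\eps/4$.

Apply Theorem \ref{thm:hide} to this triple. If $\delta$ is small enough, then Lemma \ref{lem:stable} shows that $\opt_\ell\le b+\eps$ for every good secret.

Let $U$ be the reciprocal of the smallest nonzero entry of any $v_\omega$, and let $\ell^U=\min(\ell,U)$. For every $t$ we have $\ell^U(v_\omega,t)\ge H_\ell(v_\omega)$. Indeed, either the truncation affects no label in the support of $v_\omega$, or some label contributes at least $1\ge H_\ell(v_\omega)$.

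The distinguisher runs the supposed algorithm on examples from the sampler to get $f$. It then estimates $\E[\ell^U(\y,f(\x))]$ from a constant number of fresh examples, to within $\eps/4$ with probability $0.99$. With the LPN oracle, this expectation is at most $\Phi_\ell(b)-\eps$ with probability $2/3-o(1)$. With the uniform oracle, $\x$ is independent of $\y$ given $\bw$, so it is at least $\E[H_\ell(v_{\bw})]\ge\Phi_\ell(b)-\eps/4$ for every $f$. Comparing the estimate with $\Phi_\ell(b)-5\eps/8$ gives constant advantage, contradicting Assumption \ref{ass:lpn}.
\end{proof}

\begin{corollary}
\label{cor:dichotomy}
Suppose Assumption \ref{ass:lpn} holds.
\begin{enumerate}
\item Omnipredictors for a family $\mL\subseteq\mL_q$ against $\Lin(\mC,B)$ can be learned efficiently iff $H_\ell=\uH_\ell$ for every $\ell\in\mL$.
\item For $\ell\in\mL_q$ and $R\ge1$, loss $R\cdot\opt_\ell+\eps$ can be achieved efficiently iff $H_\ell\le R\cdot\uH_\ell$.
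\item Let $\ell\in\mL_q$, and suppose each $t$ minimizes $\ell(v,\cdot)$ for some $v$ of full support. Then loss $\opt_\ell+\eps$ can be achieved efficiently iff $\ell$ is convex.
\end{enumerate}
\end{corollary}

\begin{proof}
If $H_\ell\le R\uH_\ell$, then $\Phi_\ell(b)\le Rb$, and we apply Lemma \ref{lem:mc} and Theorem \ref{thm:upper} with a smaller $\eps$. The predictor does not depend on $\ell$. If $H_\ell(v)>R\uH_\ell(v)$ for some $v$, then $\Phi_\ell(b)>Rb$ at $b=\uH_\ell(v)$, and we apply Theorem \ref{thm:lower} with small $\eps$. This proves the first two items.

For the third, a convex loss has $H_\ell=\uH_\ell$. Conversely, suppose $H_\ell=\uH_\ell$, and let $t$ be optimal for some $v$ of full support. Then $\ell(v,t)=\uH_\ell(v)\le\ul(v,t)$. This forces $\ell(y,t)=\ul(y,t)$ for every $y$.
\end{proof}

\paragraph{Examples.}
Take binary labels and $m=1$. The loss $|y-t|+\sin^2(\pi t)$ is not convex. Its envelope is at least $|y-t|$, and it agrees with $|y-t|$ at $t\in\zo$. So $H_\ell=\uH_\ell$, and the loss is tractable.

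For the leaky ReLU, let $\ell(y,t)=|y-\max(t,\lambda t)|$ with $0<\lambda<1$. Then $\ell(0,\cdot)$ is convex, and $\ul(1,t)=\max(t-1,\lambda(1-t))$. Hence
\[
H_\ell(v)=\min(v,1-v),\qquad\uH_\ell(v)=\min(\lambda v,1-v),\qquad\Phi_\ell(b)=\min(b/\lambda,1/2).
\]

\section{Outcome Indistinguishability}
\label{sec:oi}

In this section $\Y=\zo$ and $m=1$, as in \cite{lossoi}. For $f:\R\to\R$ we write
\[
\Gamma(f;t_0,t_1)=f(t_0)-\frac{f(t_0+t_1)+f(t_0-t_1)}2 .
\]
A continuous $f$ is affine iff this vanishes for all $t_0,t_1$. Both lower bounds apply Theorem \ref{thm:hide} with no context, and with
\begin{equation}
\label{eq:instance}
\bt=t_0\ \text{ if }\y=1,\qquad\bt\text{ uniform on }\{t_0-t_1,\,t_0+t_1\}\ \text{ if }\y=0 .
\end{equation}

\subsection{Only multicalibration tests can be fooled}

For a distinguisher $a:\zo\times[0,1]\times\R\to\R$, let $\partial a(v,t)=a(1,v,t)-a(0,v,t)$. We say that $p$ \emph{$\eps$-fools} $a$ if
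\[
\big|\E[(\y-p(\x))\,\partial a(p(\x),h(\x))]\big|\le\eps\qquad\text{for all }h\in\Lin(\mC,B).
\]
The left side is the change in $\E[a(\y,p(\x),h(\x))]$ when $\y$ is replaced by a label drawn according to $p(\x)$.

\begin{theorem}
\label{thm:oi}
Suppose Assumption \ref{ass:lpn} holds. Let $\partial a$ be continuous, with $|\partial a(v,t)|\le1+|t|^q$. A predictor that is $\eps$-calibrated and $\eps$-fools $a$ can be learned efficiently iff $\partial a(v,\cdot)$ is affine for every $v$.
\end{theorem}

\begin{proof}
If $\partial a(v,t)=w_0(v)+w_1(v)t$, then the growth bound gives $|w_0|\le1$ and $|w_1|\le2$. So every $\alpha$-multicalibrated predictor is $\alpha$-calibrated and $(1+2B)\alpha$-fools $a$.

Otherwise, by continuity, $\Gamma=\Gamma(\partial a(v,\cdot);t_0,t_1)$ is nonzero for some rational $v\in(0,1)$ and some $t_0,t_1$. Use \eqref{eq:instance} with $\E[\y]=v$. Then
\[
\big|\E[(\y-v)\,\partial a(v,\bt)]\big|=v(1-v)|\Gamma|=:\gamma>0 .
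\]
Apply Lemma \ref{lem:stable} to the functions $\pm(y-v')\,\partial a(v',t)$. It gives an $A$, independent of $\delta$, such that for every good secret and every $p$,
\[
\big|\E[(\y-p(\x))\,\partial a(p(\x),h(\x))]\big|\ge\frac{3\gamma}4-A\big(\E[|p(\x)-v|]+\delta\big).
\]
Take $\delta=\gamma/8A$, and run the learner with $\eps<\min(\gamma/2,\delta/2,1/3)$. If it succeeds, then $\E[|p(\x)-v|]>\delta$. Calibration then gives
\[
\E[(\y-v)\sign(p(\x)-v)]\ge\E[|p(\x)-v|]-\eps\ge\delta/2 .
\]
With the uniform oracle, the left side is $0$ for every $p$. Estimating it from fresh examples distinguishes the two oracles.
\end{proof}

\subsection{Loss OI requires an affine discrete derivative}

A predictor $p$ is \emph{$\eps$-loss OI} for $\ell$ \cite{lossoi} if it $\eps$-fools the distinguisher $\ell(y,t)-\ell(y,k_\ell(v))$. Explicitly,
\begin{equation}
\label{eq:lossoi}
\big|\E\big[(\y-p(\x))\big(\partial\ell(h(\x))-\partial\ell(k_\ell(p(\x)))\big)\big]\big|\le\eps\qquad\text{for all }h\in\Lin(\mC,B).
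\end{equation}
Such a predictor need not be calibrated, so the previous argument does not apply. Instead, we show that the learner's output must change noticeably when the labels are flipped.

\begin{theorem}
\label{thm:lossoi}
Suppose Assumption \ref{ass:lpn} holds, and let $\ell\in\mL_q$ be continuous. An $\eps$-loss OI predictor can be learned efficiently iff $\partial\ell$ is affine. The lower bound holds with any decision function in place of $k_\ell$.
\end{theorem}

\begin{proof}
Suppose $\partial\ell$ is affine and $p$ is $\alpha$-multicalibrated. The term of \eqref{eq:lossoi} involving $h$ is at most $(1+2B)\alpha$, as before. The other term is at most $4\alpha/\theta$, by \eqref{eq:kbound}. So Lemma \ref{lem:mc} gives an efficient algorithm.

Now suppose that $f=\partial\ell-\partial\ell(0)$ is not affine, and choose $t_0,t_1$ with $\Gamma=\Gamma(f;t_0,t_1)\ne0$. Applying \eqref{eq:lossoi} to $h$ and to the zero hypothesis, we see that $\eps$-loss OI implies
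\begin{equation}
\label{eq:hyp}
\big|\E[(\y-p(\x))f(h(\x))]\big|\le2\eps .
\end{equation}
Use \eqref{eq:instance} with a uniform label, so that $\E[(2\y-1)f(\bt)]=\Gamma/2$. Let $U$ be the maximum of $|f|$ on the support of $\bt$, and let $\bar f$ be $f$ truncated to $[-U,U]$. Fix $\eps\in(0,1)$ with $(6+4U)\eps\le|\Gamma|/4$. By Lemma \ref{lem:stable}, for small enough $\delta$ every good secret satisfies
\begin{equation}
\label{eq:close}
\big|\E[(2\y-1)f(h(\x))]-\Gamma/2\big|\le\eps,\qquad\E\big[|f(h(\x))-\bar f(h(\x))|\big]\le\eps .
\end{equation}

Run the learner on examples $(\x,\y)$ from the sampler to get $p$. Run it on fresh examples $(\x,1-\y)$ to get $p'$. For a fixed oracle, let $g(x)$ be the expectation of $p(x)-p'(x)$ over these two runs. With the uniform oracle, the two training sets have the same law, so $g=0$.

Consider a good secret. With probability at least $1-2\eps$, both runs succeed. In that case we subtract the two instances of \eqref{eq:hyp} and use \eqref{eq:close} to get
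\[
\big|\E_{\x}[(p(\x)-p'(\x))\bar f(h(\x))]-\Gamma/2\big|\le6\eps .
\]
The left side is always at most $2U$, since $|\Gamma|\le2U$. Averaging over the runs gives $|\E[g(\x)\bar f(h(\x))]|\ge|\Gamma|/4$. By Cauchy--Schwarz, $\E[g(\x)^2]\ge(\Gamma/4U)^2$.

The distinguisher produces two independent pairs $(p_1,p_1')$ and $(p_2,p_2')$ in this way, and a fresh $\x$. It accepts with probability
\[
\frac{1+(p_1(\x)-p_1'(\x))(p_2(\x)-p_2'(\x))}2 .
\]
For a fixed oracle, it accepts with overall probability $(1+\E[g(\x)^2])/2$. This equals $1/2$ for the uniform oracle. It is at least $1/2$ for every secret, and exceeds $1/2$ by a constant for good secrets.
\end{proof}

\subsection{The quadratic threshold is sharp}

\begin{proposition}
\label{prop:sharp}
If $q=2$ is allowed, then the conclusions of Theorems \ref{thm:lower}, \ref{thm:oi} and \ref{thm:lossoi} are false.
\end{proposition}

\begin{proof}
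Let $\mC'$ consist of the products of two elements of $\mC$. If $h\in\Lin(\mC,B)$, then $h^2\in\Lin(\mC',B^2)$. Since $|\mC'|=O(d^2)$, a predictor that is multicalibrated for $\mC'$ can be learned efficiently. It is calibrated and fools the distinguisher $yt^2$. It is also loss OI for $\ell(y,t)=yt^2$, with $k_\ell=0$. In both cases the discrete derivative is $t^2$, which is not affine.

Next let $\ell(y,t)=|y-t^2|$. Then $\ul(y,0)=0$ for both labels, so $\uH_\ell=0$, while $H_\ell(v)=\min(v,1-v)$. Thus $\Phi_\ell(0)=1/2$. But Theorem \ref{thm:upper}, applied to $\mC'$ and the convex loss $|y-t|$, efficiently gives an $f$ with $\E[|\y-f(\x)|]\le\opt_\ell+\eps$. The function $\sqrt{\max(f,0)}$ then has loss at most $\opt_\ell+\eps$ under $\ell$.
\end{proof}

\appendix
\section{Additional proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
The function $H_\ell$ is an infimum of linear functions, so it is upper semicontinuous. For any $\eps\in(0,1)$, every $v'$ close enough to $v$ satisfies $v'\ge(1-\eps)v$ in each coordinate. Since $\ell\ge0$, this gives $H_\ell(v')\ge(1-\eps)H_\ell(v)$. So $H_\ell$ is continuous, and the same argument applies to $\uH_\ell$.

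It follows that the convex hull of $\{(\uH_\ell(v),H_\ell(v)):v\in\Delta\}$ is compact. The value $\Phi_\ell(b)$ is the largest second coordinate of a point of this hull whose first coordinate is at most $b$. Hence the maximum is attained, and $\Phi_\ell$ is nondecreasing, concave and upper semicontinuous. These properties imply continuity.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
By upper semicontinuity, the inequality holds with $A=0$ in a neighborhood of $t$, or of $(v,t)$ in the second case. Outside this neighborhood, the quantity multiplying $A$ is at least a positive constant times $1+\norm{t'}^q$. So a large $A$ works there. Take the largest $A$ over $t\in S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mc}]
This is the boosting argument of \cite{hkrr}. Maintain a function $f:\X\to\Delta$, and let $p$ be its rounding to a fixed $\alpha/4$-net of $\Delta$ in the $\ell_1$ norm. The net has $O(1/\alpha)^{|\Y|}$ points. Using polynomially many fresh examples, estimate
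\[
\E\big[c(\x)\,\mathbf 1[p(\x)=v]\,(\mathbf 1[\y=y]-v_y)\big]
\]
for all $c\in\mC$, net points $v$ and labels $y$, so that the errors for each $c$ sum to at most $\alpha/8$. If the absolute values of the estimates sum to at most $3\alpha/4$ for every $c$, then $p$ is $\alpha$-multicalibrated and we stop.

Otherwise, take a violating $c$, and let $g(x)\in[-1,1]^\Y$ be $c(x)$ times the vector of signs of the estimates at $v=p(x)$. Then $\E[\langle g,e_\y-p\rangle]\ge5\alpha/8$, and so $\E[\langle g,e_\y-f\rangle]\ge\alpha/4$. Replace $f$ by the Euclidean projection of $f+\frac{\alpha}{4|\Y|}g$ onto $\Delta$. This lowers $\E[\norm{e_\y-f(\x)}_2^2]$ by at least $\alpha^2/(16|\Y|)$. So there are $O(|\Y|/\alpha^2)$ rounds.
\end{proof}

\end{document}
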